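\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{problem}[thm]{Problem}
\newtheorem{asum}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hu}{\widehat{u}}

\begin{document}

\title[A maximum principle along paths of controls]{A Maximum Principle along Paths of Controls for Markov Regime-Switching Forward-Backward Games without Concavity}
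\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the open-loop Nash equilibria of Markov regime-switching forward-backward stochastic differential games with jumps. The coefficients are $C^1$ with the usual bounds on their derivatives, the controls take values in intervals, and each player observes an arbitrary subfiltration. The equivalent maximum principle of Menoukeu-Pamen and Momeya describes only the critical points of such games. First, we prove a sufficient principle in which the conditional derivative of the Hamiltonian is integrated along a path of controls. Second, with no concavity or nondegeneracy, we show that a pair is an equilibrium if and only if each deviation can be reached by paths on which this integral is pointwise nonpositive, up to an arbitrarily small error in $L^1$. If a player's control set is compact and her payoff is supermodular in her own control, only two deviations need to be tested. The paths then solve a second-order equation, and their initial kinetic energies converge to the largest gains from deviating upward and downward. We apply the results to recursive utilities with increasing returns and to an insurer who plays against the market.
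\end{abstract}

\maketitle

\section{Introduction}

An agent who distrusts her model can protect herself by planning against an opponent who chooses the model. When preferences are recursive and the economy moves between finitely many regimes, this leads to a game for a forward-backward stochastic system. The players need not observe the regime, and they need not have the same information. For general information structures dynamic programming has no finite-dimensional state, so the maximum principle is the main tool.

Menoukeu-Pamen and Momeya \cite{MM}, following {\O}ksendal and Sulem \cite{OS}, give two principles for these games. Their sufficient principle \cite[Theorem 3.1]{MM} assumes concavity. Their equivalent principle \cite[Theorem 3.5]{MM} does not. It says that a pair of controls is a critical point exactly when
\[
G_i(t):=E\Big[\frac{\partial H_i}{\partial u_i}(t)\,\Big|\,\cE^{(i)}_t\Big]=0,\qquad i=1,2,
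\]
where $H_i$ is the Hamiltonian of player $i$ and $\cE^{(i)}$ is her information. Without concavity, neither result decides whether a critical point is an equilibrium. This matters most in zero-sum games, because a terminal reward that is concave for both players is affine.

Stronger necessary conditions come from the spike variations of Peng \cite{Peng} and, for recursive utilities, of Hu \cite{Hu}. They have been extended to regime switching \cite{HWX,ZL}, to jumps with progressive controls \cite{STW,ZS}, and recently to jumps with predictable controls by Ma, Meng and Tang \cite{MMT}, who also give an exact integral formula for the difference of two payoffs. Pointwise conditions of this kind can hold at a control that is not optimal, as happens in Section \ref{sec:ins}. The usual sufficient principles, such as those of \cite{LZ,Men}, again assume concavity.

We characterize the equilibria themselves, using only the adjoint equations of \cite{MM}. We work with $C^1$ coefficients (Assumption \ref{as}), interval control sets and arbitrary subfiltrations. Let a player deform her control through a family $u^\lambda$, and consider
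\begin{equation}\label{intro1}
\int_0^\lambda G_i(u^s)(t)\,\partial_su^s(t)\dd s .
\end{equation}
Theorem \ref{suff} is a sufficient principle based on the sign of such integrals. It contains the classical principle for jointly concave Hamiltonians. Theorem \ref{equiv} shows that a pair is a Nash equilibrium if and only if every deviation is the end point of paths on which \eqref{intro1} is nonpositive for all $\lambda$ and almost all $(t,\omega)$, up to an arbitrarily small error in $L^1$. It allows controlled diffusion and jump coefficients and fully nonlinear generators.

That criterion involves every deviation. If the control set is compact and the payoff is supermodular in the player's own control, the largest and the smallest control are enough (Theorem \ref{two} and Corollary \ref{escape}). The equation $G_i=0$ is then replaced by
\begin{equation}\label{intro2}
\partial_\lambda^2u^\lambda+G_i(u^\lambda)=0\qquad\text{wherever }\partial_\lambda u^\lambda\neq0 .
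\end{equation}
A control is a best response exactly when monotone solutions of \eqref{intro2} can start from it with arbitrarily small velocity and reach both ends of the control set. This case covers many Hamiltonians that are convex in the state. We also show that the conditional concavity assumed in \cite[Theorem 3.1]{MM} is not sufficient under partial information (Remark \ref{false}).

Several ideas come from other fields. Proving optimality with an ordered family is Weierstrass's field method; see \cite{CEF} for nonlocal functionals. Its finite-dimensional counterpart is the duality theory of submodular functions \cite{Bach}, whose certificates are mixtures of monotone paths. For finite convex cooperative games, the theorem of \cite{MSS} shows that single paths can replace mixtures. Our lattice arguments follow Topkis \cite{Top}, and the comparison of a minimizer with its translates follows Moser \cite{Moser}. The role of the maximum of a potential as a critical energy level is classical in Lagrangian dynamics \cite{Mane}. An auxiliary spatial variable also selects the global optimum in the threshold saturation theorems of coding theory \cite{YJNP}. The step that turns these ideas into a stochastic maximum principle is to reparametrize $\lambda$ separately for each $(t,\omega)$. This gives a conservation law at almost every $(t,\omega)$ and needs no compactness of the set of admissible controls.

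Section \ref{sec:model} describes the game. Section \ref{sec:mp} states the maximum principles, and Section \ref{sec:app} gives two applications. Section \ref{sec:con} concludes. The results of Section \ref{sec:mp} are proved in the Appendix.

\section{The Model and the Problem}\label{sec:model}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,P)$. Let $\alpha$ be a Markov chain on $\mathbb S=\{e_1,\dots,e_D\}$ with a deterministic initial state. Write $\lambda_j(t)$ for the current rate of its jumps into $e_j$, and $\widetilde\Phi_j$ for the compensated number of these jumps. Let $N$ be a regime-switching Poisson random measure on $\R_0=\R\setminus\{0\}$, with compensator $\nu_{\alpha(t-)}(\mathrm d\zeta)\dd t$ and no jump times in common with $\alpha$. Its compensated version is $\widetilde N_\alpha$. Let $B$ be a $d$-dimensional Brownian motion independent of $(\alpha,N)$. These processes generate the augmented filtration $\mathbb F=(\mathcal F_t)$.

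We treat the three noises together. For $z=(z^1,z^2,z^3)$ put
\begin{align*}
z\cdot\mathrm dM(t)&=z^1\cdot\mathrm dB(t)+\int_{\R_0}z^2(\zeta)\,\widetilde N_\alpha(\mathrm dt,\mathrm d\zeta)+z^3\cdot\mathrm d\widetilde\Phi(t),\\
|z|_t^2&=|z^1|^2+\int_{\R_0}|z^2(\zeta)|^2\,\nu_{\alpha(t-)}(\mathrm d\zeta)+\sum_{j=1}^D|z^3_j|^2\lambda_j(t).
\end{align*}
Thus $z$ is a function of a mark $e\in\{1,\dots,d\}\sqcup\R_0\sqcup\mathbb S$, and $|\cdot|_t$ is the norm of a space $\mathsf H_t=L^2(m_t)$ that depends only on the regime. The marks in $\R_0\sqcup\mathbb S$ are called jump marks. We use the martingale representation property of $M$ and the standard $L^2$ theory of Lipschitz forward and backward equations; see \cite{Cre}.

Player $i\in\{1,2\}$ has a subfiltration $\cE^{(i)}_t\subset\mathcal F_t$ and a closed interval $\mathbb A_i\subset\R$ with nonempty interior. Let $\LL_i$ be the Hilbert space of square-integrable $\cE^{(i)}$-predictable processes, with $\langle u,w\rangle=E\int_0^Tu(t)w(t)\dd t$ and norm $\|\cdot\|$. The set $\cA_i$ of admissible controls consists of the $\mathbb A_i$-valued elements of $\LL_i$. For $u=(u_1,u_2)$, the state $X\in\R^n$ and the utilities $Y_i\in\R$ solve
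\begin{align}
\mathrm dX(t)&=b(t,X(t),u(t))\dd t+\sigma(t,X(t-),u(t))\cdot\mathrm dM(t),& X(0)&=x_0,\label{X}\\
\mathrm dY_i(t)&=-g_i(t,X(t),Y_i(t),Z_i(t),u(t))\dd t+Z_i(t)\cdot\mathrm dM(t),& Y_i(T)&=h_i(X(T)).\label{Y}
\end{align}
Here $\sigma$ takes values in $\mathsf H_t^n$ and $Z_i(t)\in\mathsf H_t$. The payoffs, evaluated at time $0$, are
\begin{equation}\label{J}
J_i(u)=E\Big[\int_0^Tf_i(t,X(t),u(t))\dd t+\varphi_i(X(T))\Big]+\psi_i(Y_i(0)).
\end{equation}
The running coefficients are predictable and the terminal ones are $\mathcal F_T$-measurable. In particular they may depend on the regime. The following assumption, which is essentially that of \cite[Remark 3.4]{MM}, holds throughout.

\begin{asum}\label{as}
All coefficients are continuously Fr\'echet differentiable in $(x,y,z,u)$, for $u\in\mathbb A_1\times\mathbb A_2$. The maps $b,\sigma,g_i,h_i$ have uniformly bounded derivatives and are square integrable at some fixed argument. The maps $f_i,\varphi_i$ are integrable at some fixed argument. Their gradients are bounded by $\chi(t)+C(|x|+|u|)$ and $\chi_T+C|x|$ respectively, with $\chi$ and $\chi_T$ square integrable.
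\end{asum}

\begin{problem}\label{prob}
Decide whether a given pair $(\hu_1,\hu_2)\in\cA_1\times\cA_2$ is a Nash equilibrium, that is, whether $\hu_1$ maximizes $J_1(\cdot,\hu_2)$ over $\cA_1$ and $\hu_2$ maximizes $J_2(\hu_1,\cdot)$ over $\cA_2$.
\end{problem}

\section{A maximum principle for regime-switching forward-backward games}\label{sec:mp}

Problem \ref{prob} can be examined one player at a time. We therefore fix $i$, freeze the other control at its candidate value, and drop the index $i$. From now on $u,w,\hu\in\cA$ are controls of player $i$, and $v\in\mathbb A$ is a control value. We call $\hu$ a \emph{best response} if it maximizes $J$. The pair is a Nash equilibrium if and only if this holds for both players. We write $[u,w]$ for the set of controls lying between $u\wedge w$ and $u\vee w$.

The Hamiltonian and the adjoint equations are those of \cite{MM}:
\[
H(t,x,y,z,v,a,p,q)=f(t,x,v)+a\,g(t,x,y,z,v)+p\cdot b(t,x,v)+\langle q,\sigma(t,x,v)\rangle_t ,
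\]
\begin{equation}\label{adj}
\left\{\begin{aligned}
\mathrm dA(t)&=H_y(t)\dd t+H_z(t)\cdot\mathrm dM(t),& A(0)&=\psi'(Y(0)),\\
\mathrm dp(t)&=-H_x(t)\dd t+q(t)\cdot\mathrm dM(t),& p(T)&=\varphi_x(X(T))+A(T)h_x(X(T)).
\end{aligned}\right.
\end{equation}
For $u\in\cA$, solve \eqref{X}, \eqref{Y} and \eqref{adj}, and set
\[
G(u)(t)=E[H_v(t)\mid\cE_t].
\]
More precisely, $G(u)$ is the orthogonal projection of $H_v$ onto $\LL$. The next lemma is the derivative formula behind \cite[Theorem 3.5]{MM}, together with the continuity that we need.

\begin{lem}\label{grad}
The map $G:\cA\to\LL$ is continuous and bounded on bounded sets, and
\begin{equation}\label{mv}
J(w)-J(u)=\int_0^1\langle G(u+s(w-u)),w-u\rangle\dd s,\qquad u,w\in\cA .
\end{equation}
\end{lem}

A \emph{path} is a family $\bu=(u^\lambda)_{0\le\lambda\le L}$ in $\cA$ that belongs to $H^1([0,L];\LL)$. We take the version that is absolutely continuous in $\lambda$ for almost every $(t,\omega)$, and write $\dot u^\lambda=\partial_\lambda u^\lambda$. A path is \emph{monotone} if $\dot u\ge0$ almost everywhere or $\dot u\le0$ almost everywhere.

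\begin{defi}
The \emph{accumulated Hamiltonian} and the \emph{excess} of a path are
\[
\cK^\lambda(t)=\int_0^\lambda G(u^s)(t)\,\dot u^s(t)\dd s,\qquad
\cW(\bu)=E\int_0^T\max_{0\le\lambda\le L}\cK^\lambda(t)\dd t .
\]
\end{defi}

The maximum is taken inside the integral. Thus $\cW(\bu)\ge0$, and $\cW(\bu)$ measures in $L^1$ the failure of the pointwise condition $\cK^\lambda(t)\le0$ for all $\lambda$. By Lemma \ref{grad}, $\lambda\mapsto J(u^\lambda)$ is absolutely continuous with derivative $\langle G(u^\lambda),\dot u^\lambda\rangle$. Hence
\begin{equation}\label{chain}
J(u^\lambda)-J(u^0)=E\int_0^T\cK^\lambda(t)\dd t .
\end{equation}

\begin{defi}
The payoff has \emph{complementarity} if, whenever $u\le w$ in $\cA$,
\begin{equation}\label{C}
G(u)\le G(w)\quad\text{a.e. on }\{u=w\}.
\end{equation}
\end{defi}

In words, raising the control at other times or in other states does not lower its marginal value. Adding a running reward that depends only on $(t,\omega,v)$ does not affect \eqref{C}. We check in the Appendix that \eqref{C} is equivalent to supermodularity:
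\begin{equation}\label{sm}
J(u)+J(w)\le J(u\wedge w)+J(u\vee w),\qquad u,w\in\cA .
\end{equation}

\subsection{A sufficient maximum principle}

A \emph{ladder} through $\hu$ is a nondecreasing family $(u^\lambda)_{\lambda\in\R}$ in $\cA$, locally of class $H^1$, such that $u^0=\hu$ and, as $\lambda\to\infty$, $u^\lambda\to\sup\mathbb A$ and $u^{-\lambda}\to\inf\mathbb A$ almost everywhere.

\begin{thm}[Sufficient maximum principle]\label{suff}
Write $J=J^\flat+J^\sharp$, where $J^\sharp$ is a payoff of the form \eqref{J} satisfying Assumption \ref{as}. Let $G^\sharp$ be its gradient and put $G^\flat=G-G^\sharp$. Let $(u^\lambda)$ be a ladder through $\hu$, and let $\Gamma\in L^2_{\rm loc}(\R;\LL)$. Assume the following.
\begin{enumerate}
\item $J^\flat(w)\le J^\flat(\hu)+\langle G^\flat(\hu),w-\hu\rangle$ for all $w\in\cA$.
\item For all $\lambda>0$ and $w\in[u^{-\lambda},u^\lambda]$,
\[
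G^\sharp(w)\le\Gamma^\lambda\ \text{ on }\{w=u^\lambda\},\qquad
G^\sharp(w)\ge\Gamma^{-\lambda}\ \text{ on }\{w=u^{-\lambda}\}.
\]
\item For almost every $(t,\omega)$ and all $\lambda\in\R$,
\[
\int_0^\lambda\big(G^\flat(\hu)(t)+\Gamma^s(t)\big)\,\dot u^s(t)\dd s\le0 .
\]
\end{enumerate}
Then $\hu$ is a best response. If the hypotheses hold for both players, the pair is a Nash equilibrium.
\end{thm}

\begin{rem}\label{cases}
Suppose that $h,\varphi,\psi$ are concave, that $A(T)\ge0$, and that $H$ is concave in $(x,y,z,v)$, with the adjoint processes of $\hu$. By \eqref{master} below, (1) holds with $J^\sharp=0$. For $\Gamma=0$, condition (3) becomes $G(\hu)(v-\hu)\le0$ for all $v\in\mathbb A$. This is the classical sufficient principle.

If $J^\sharp$ has complementarity, then (2) holds with $\Gamma^\lambda=G^\sharp(u^\lambda)$. So the theorem applies to sums of concave and supermodular payoffs. For $J^\flat=0$, condition (3) reads $\cK^\lambda(t)\le0$.
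\end{rem}

\begin{rem}\label{false}
In \cite[Theorem 3.1]{MM}, concavity is required only of the maximized \emph{conditional} Hamiltonian, as a function of a deterministic state argument. Under partial information this is not enough. Let $T=3$, $\mathbb A=[-1,1]$ and $x_0=0$. Let $\cE_t$ be trivial and let the other player be inactive. Put $\varsigma=1_{\{B_1(1)>0\}}$, and take smooth probability densities $\rho_1,\rho_2$ supported in $(1,2)$ and $(2,3)$. Set $\sigma=g=h=\psi=0$ and
\[
b=\rho_1(t)\varsigma v+\rho_2(t)(2\varsigma-1)(1-\cos x),\qquad f=-\tfrac12\rho_1(t)v,\qquad\varphi(x)=x .
\]
For $\hu=0$ we have $X=0$, $p=1$ and $q=0$. Thus $E[H(t,x,v)]=0$ for all deterministic $(x,v)$, and the hypotheses of that theorem hold. For $u=1$ we have $X(3)=0$ on $\{\varsigma=0\}$ and $X(3)>1$ on $\{\varsigma=1\}$. Hence $J(1)=E[X(3)]-\frac12>0=J(0)$.
\end{rem}

\subsection{An equivalent maximum principle}

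The next result uses only Assumption \ref{as}. For $w\in\cA$ put
\[
\mathsf d(w)=\inf\{\cW(\bu):\bu\text{ is a path from }\hu\text{ to }w\},\qquad
\Delta(w)=\sup_{[\hu,w]}J-J(\hu).
\]

\begin{thm}[Equivalent maximum principle for equilibria]\label{equiv}
For all $\hu,w\in\cA$,
\begin{equation}\label{sand}
J(w)-J(\hu)\le\mathsf d(w)\le\Delta(w).
\end{equation}
Consequently $\sup_{\cA}J-J(\hu)=\sup_{w\in\cA}\mathsf d(w)$, and the following are equivalent.
\begin{enumerate}
\item The pair $(\hu_1,\hu_2)$ is a Nash equilibrium.
\item For each player, each of her controls $w$ and each $\varepsilon>0$, there are a path from $\hu$ to $w$ and a process $\epsilon(t)\ge0$ with $E\int_0^T\epsilon(t)\dd t\le\varepsilon$ such that, for almost every $(t,\omega)$,
\[
\int_0^\lambda G(u^s)(t)\,\dot u^s(t)\dd s\le\epsilon(t)\qquad\text{for all }\lambda\in[0,L].
\]
\end{enumerate}
\end{thm}

\begin{rem}
The substance is the implication (1)$\Rightarrow$(2), which splits one integrated inequality into inequalities at almost every $(t,\omega)$. Straight segments do not achieve this, even for concave payoffs. Take deterministic controls and $J(u)=-\frac12(\int_0^Tu\dd t)^2$. The segment from the maximizer $0$ to $w$ has $\cK^1(t)=-\frac12w(t)\int_0^Tw\dd s$. Its excess is positive if $w$ changes sign and has nonzero integral.
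\end{rem}

Under complementarity the paths can be found by solving an equation.

\begin{defi}
A path is an \emph{extremal} if there is an integrable process $c$ such that
\begin{equation}\label{ext}
\tfrac12\dot u^\lambda(t)^2+\cK^\lambda(t)=c(t)\qquad\text{for almost every }(\lambda,t,\omega).
\end{equation}
\end{defi}

For an extremal we use the version of $|\dot u^\lambda|$ that is continuous in $\lambda$, so that $c=\frac12(\dot u^0)^2$. Differentiating \eqref{ext} shows that a monotone extremal solves \eqref{intro2}. Let $\cX_L$ be the set of paths on $[0,L]$ from $\hu$ to $w$ that stay in $[\hu,w]$.

\begin{thm}\label{two}
Assume complementarity. Let $\hu,w\in\cA$ satisfy $w\ge\hu$ or $w\le\hu$.
\begin{enumerate}
\item For every $L>0$, the set $\cX_L$ contains a monotone extremal.
\item There is a constant $C$ such that, for all $L\ge1$, every monotone extremal in $\cX_L$ satisfies
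\begin{equation}\label{rate}
\begin{aligned}
\Delta(w)\le\cW(\bu)\le\tfrac12\|\dot u^0\|^2
&\le\frac1L\int_0^L\big(J(u^\lambda)-J(\hu)\big)\dd\lambda+CL^{-2/3}\\
&\le\Delta(w)+CL^{-2/3}.
\end{aligned}
\end{equation}
\item Suppose that $u\mapsto G(u)+Ku$ is order preserving for some constant $K>0$. Start from $\bu_0\equiv\hu$, and let $\bu_{k+1}$ be the minimizer over $\cX_L$ of
\begin{equation}\label{Q}
Q_F(\bu)=\int_0^L\Big(\tfrac12\|\dot u^\lambda\|^2+\tfrac K2\|u^\lambda\|^2-\langle F^\lambda,u^\lambda\rangle\Big)\dd\lambda,
\qquad F^\lambda=G(u_k^\lambda)+Ku_k^\lambda .
\end{equation}
Then $\bu_k$ converges in $L^2([0,L];\LL)$ to a monotone extremal in $\cX_L$.
\end{enumerate}
\end{thm}

Problem \eqref{Q} separates into scalar convex obstacle problems, one for each $(t,\omega)$. So the iteration needs only these and the equations \eqref{X}, \eqref{Y}, \eqref{adj}. By \eqref{rate}, its limit passes through a control whose payoff is within $CL^{-2/3}$ of the global maximum over $[\hu,w]$.

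\begin{cor}[Two-path maximum principle]\label{escape}
Assume complementarity and $\mathbb A=[a_-,a_+]$. Take any monotone extremals on $[0,L]$ from $\hu$ to the constant controls $a_\pm$. Then the limits $\mathsf e_\pm=\lim_{L\to\infty}\frac12\|\dot u^0\|^2$ exist, equal $\Delta(a_\pm)$, and satisfy
\[
\max(\mathsf e_+,\mathsf e_-)\le\sup_{\cA}J-J(\hu)\le\mathsf e_++\mathsf e_- .
\]
In particular, $\hu$ is a best response if and only if $\mathsf e_+=\mathsf e_-=0$.

Moreover, the following condition is sufficient for $\hu$ to be a best response, and it is necessary for $\hu$ to be the unique best response. For each sign there is a monotone family $(u^\lambda)_{\lambda\le0}$ that is an extremal on every compact interval and satisfies
\[
u^0=a_\pm,\qquad\lim_{\lambda\to-\infty}u^\lambda=\hu,\qquad\int_{-\infty}^0\|\dot u^\lambda\|^2\dd\lambda<\infty .
\]
\end{cor}

The reduction to two paths rests on the inequality $\Delta(w)\le\cW(\bu)$ for monotone paths. If this inequality is to hold for all running rewards of the control, complementarity cannot be weakened.

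\begin{prop}\label{sharp}
Suppose that complementarity fails. Then one can add to $f$ a reward $\ell(t,\omega,v)$, with $\ell_v$ bounded and continuous in $v$, so that the new payoff has $\cW(\bu)<\Delta(w)$ for some controls $\hu\le w$ and some monotone path $\bu$ between them.
\end{prop}

\subsection*{The zero-sum case}

Let $J_2=-J_1$. Nash equilibria are then saddle points, and the results above apply to each player. The following combination is natural, because a reward that is concave in the state for one player is convex for the other.

\begin{cor}\label{zero}
Suppose that $J_1(\cdot,\hu_2)$ is concave, that $-J_1(\hu_1,\cdot)$ has complementarity, and that $\mathbb A_2$ is compact. Then $(\hu_1,\hu_2)$ is a saddle point if and only if $G_1(\hu_1)(v-\hu_1)\le0$ a.e.\ for all $v\in\mathbb A_1$, and $\mathsf e_+=\mathsf e_-=0$ for player $2$.
\end{cor}

\begin{proof}
By concavity and Lemma \ref{grad}, $\hu_1$ is a best response if and only if $\langle G_1(\hu_1),w-\hu_1\rangle\le0$ for all $w\in\cA_1$. Changing $\hu_1$ to $v$ on an arbitrary $\cE^{(1)}$-predictable set shows that this is equivalent to the pointwise inequality. Corollary \ref{escape} applies to player $2$.
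\end{proof}

\section{Applications}\label{sec:app}

\subsection{Application to recursive utility with increasing returns}

We give conditions on the coefficients that imply complementarity for every information structure. As before, the opponent's control is frozen. Let $\mathsf E_0$ be a set of jump marks with $m_t(\mathsf E_0)$ bounded, for example the regime changes and the large jumps. Put $\widetilde b=b-\int_{\mathsf E_0}\sigma(\cdot,e)\,m_t(\mathrm de)$.

\begin{thm}\label{incr}
Assume the following.
\begin{enumerate}
\item For $e\notin\mathsf E_0$, $\sigma_k(t,x,v,e)=\sigma^1_k(t,e)x_k+\sigma^0_k(t,e)$, with $\sigma_k^1\ge-1$ on jump marks. For $e\in\mathsf E_0$, $\sigma$ is $C^1$ in $(x,v)$ with uniformly bounded derivatives.
\item $g=g^0(t,x,y,v)+\langle\kappa(t),z\rangle_t$, with $\kappa\ge-1$ on jump marks.
\item Let $F$ be any of $g^0,h,f,\varphi,\psi$, a component of $\widetilde b$, or a component of $x+\sigma(\cdot,e)$ with $e\in\mathsf E_0$. Its partial derivatives in $(x,y)$ are nondecreasing in $(x,y,v)$, and $F_v$ is nondecreasing in $(x,y)$.
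\item All partial derivatives of these functions are nonnegative, except possibly $\partial_{x_k}\widetilde b_k$, $g^0_y$ and $f_v$.
\end{enumerate}
Then the payoff has complementarity for every subfiltration. Hence Theorem \ref{two} applies, and so does Corollary \ref{escape} if $\mathbb A$ is compact.
\end{thm}

\begin{proof}
For $u\in\cA$ and $\beta\in\LL$, let $\xi^u$ and $(\eta^u,\zeta^u)$ solve the linearized equations
\begin{align*}
\mathrm d\xi&=(b_x\xi+b_v\beta)\dd t+(\sigma_x\xi(t-)+\sigma_v\beta)\cdot\mathrm dM,&\xi(0)&=0,\\
\mathrm d\eta&=-(g^0_x\xi+g^0_y\eta+g^0_v\beta+\langle\kappa,\zeta\rangle_t)\dd t+\zeta\cdot\mathrm dM,&\eta(T)&=h_x\xi(T),
\end{align*}
with coefficients evaluated along $u$. It\^o's formula for $p\cdot\xi-A\eta$ gives
\begin{equation}\label{dual}
\langle G(u),\beta\rangle=E\Big[\int_0^T(f_x\xi^u+f_v\beta)\dd t+\varphi_x\xi^u(T)\Big]+\psi'(Y(0))\,\eta^u(0).
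\end{equation}

Linear equations with these coefficients turn nonnegative inputs into nonnegative solutions. To see this for $\xi$, write the jumps in $\mathsf E_0$ without compensation, which replaces $b$ by $\widetilde b$. Then $\mathrm d\xi_k=\xi_k(t-)\dd R_k+\mathrm dI_k$, where $R_k$ has jumps at least $-1$, and $I_k$ is nondecreasing when the input and the other components are nonnegative. This scalar equation has a nonnegative solution, and Picard iteration in the off-diagonal terms gives $\xi\ge0$. For $\eta$, use its representation as a conditional expectation. The weight is the stochastic exponential of $\int g^0_y\dd t+\int\kappa\cdot\mathrm dM$, which is nonnegative.

Let $u\le w$. The differences $X^w-X^u$ and $Y^w-Y^u$ solve equations of this form, with averaged derivatives and $\beta=w-u$. So they are nonnegative. Now let $\beta\ge0$ vanish outside $\{u=w\}$. By (3), each derivative in $(x,y)$ and each term $F_v\beta$ is at least as large along $w$ as along $u$. Since $\xi^u,\eta^u\ge0$, the equations for $\xi^w-\xi^u$ and then for $\eta^w-\eta^u$ have nonnegative inputs. Hence $\xi^u\le\xi^w$ and $\eta^u\le\eta^w$. By \eqref{dual}, $\langle G(u),\beta\rangle\le\langle G(w),\beta\rangle$, which proves \eqref{C}.
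\end{proof}

\subsection{Application to an insurer who plays against the market}\label{sec:ins}

We consider a variant of the insurance problem in \cite[Section 4.2]{MM}, in which the market acts on the drift directly and pays for doing so. The insurer invests $\pi(t)\in[0,\bar\pi]$ in a stock, and the market lowers the return of the stock by $\theta(t)\in[0,1]$. With $d=1$, the surplus is
\[
\mathrm dX=\big[P_0+rX+\pi(\mu-r-\theta)\big]\dd t+\sigma_S\,\pi\dd B-\int_0^\infty\zeta\,N(\mathrm dt,\mathrm d\zeta).
\]
The premium $P_0$, the interest rate $r$, the return $\mu$ and the volatility $\sigma_S$ are functions of the regime, and $\int_0^\infty(\zeta+\zeta^2)\,\nu_{e_j}(\mathrm d\zeta)<\infty$ for each $j$. The insurer maximizes, and the market minimizes,
\[
J_1(\pi,\theta)=E\Big[U(X(T))+\int_0^Tk(t)\theta(t)\dd t\Big].
\]
Here $k\in\LL_2$, and $U$ is concave and $C^1$ with $U'$ of linear growth. Both subfiltrations are arbitrary. The insurer's adjoint pair $(p,q)$ has $p(t)=E[e^{\int_t^Tr\dd s}U'(X(T))\mid\mathcal F_t]$, and
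\[
G_1=E[(\mu-r-\theta)p+\sigma_Sq\mid\cE^{(1)}_t],\qquad G_2=E[\pi p\mid\cE^{(2)}_t]-k(t).
\]
Unless $U$ is affine, the market's terminal reward $-U$ is not concave.

\begin{thm}
\leavevmode
\begin{enumerate}
\item The saddle points of this game are exactly the pairs that satisfy the two conditions in Corollary \ref{zero}.
\item Let $\widehat\pi$ be a best response to $\theta=0$, with surplus $\widehat X$. Put $\varrho(t)=\widehat\pi(t)e^{\int_t^Tr\dd s}$, $R=\int_0^T\varrho(t)\dd t$, and
\[
\Theta_0(t)=E[\varrho(t)U'(\widehat X(T))\mid\cE^{(2)}_t],\qquad
\Theta(t)=\int_0^1E[\varrho(t)U'(\widehat X(T)-\lambda R)\mid\cE^{(2)}_t]\dd\lambda .
\]
If $k\ge\Theta$, then $(\widehat\pi,0)$ is a saddle point. If $k\le\Theta$ and $k\ne\Theta$, it is not.
\end{enumerate}
\end{thm}

\begin{proof}
The surplus is affine in $\pi$, so $J_1$ is concave in $\pi$. Since $\pi\ge0$, $X(T)$ is nonincreasing in $\theta$. Hence $p$ and $G_2$ are nondecreasing in $\theta$, and Corollary \ref{zero} gives (1).

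For (2), use the ladder $\theta^\lambda=0\vee(\lambda\wedge1)$. For $\lambda\in[0,1]$ the terminal surplus is $\widehat X(T)-\lambda R$. So $\cK^\lambda(t)$ is convex on $[0,1]$, with $\cK^0=0$ and $\cK^1=\Theta-k$. If $k\ge\Theta$, then $\cK\le0$, and Theorem \ref{suff} applies by Remark \ref{cases}. In the other case, \eqref{chain} shows that the market gains $E\int_0^T(\Theta-k)\dd t>0$ by playing $\theta=1$.
\end{proof}

\begin{rem}
Let $U$ be strictly concave and $\widehat\pi\ne0$. Then $\Theta\ge\Theta_0$ and $\Theta\neq\Theta_0$. For $k=\Theta_0+\vartheta(\Theta-\Theta_0)$, the pair $(\widehat\pi,0)$ is a saddle point if and only if $\vartheta\ge1$. Yet $\theta=0$ maximizes the market's conditional Hamiltonian for every $\vartheta\ge0$. Spike variations give this same maximum condition, because $\theta$ enters only the drift and the running cost.
\end{rem}

\section{Conclusion}\label{sec:con}

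Under Assumption \ref{as}, the first-order adjoint equations determine the Nash equilibria of the game once the conditional Hamiltonian derivative is accumulated along paths of controls. In general the criterion ranges over all deviations. With complementarity and a compact control set it reduces to two boundary value problems, whose solutions also measure the gain from deviating.

The conditions of Theorem \ref{incr} require a generator that is affine in $z$ and a Brownian coefficient that the player does not control. It would be useful to have conditions for complementarity without these restrictions.

\appendix
\section{}

\begin{proof}[Proof of Lemma \ref{grad}]
Let $u,w\in\cA$, and let $\delta$ denote the difference between quantities along $w$ and along $u$. The standard estimates give
\begin{equation}\label{est}
E\Big[\sup_t|\delta X|^2+\sup_t|\delta Y|^2+\int_0^T|\delta Z|_t^2\dd t\Big]\le C\|w-u\|^2 .
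\end{equation}
They also bound the corresponding norms of $(A,p,q)$, and hence $\|G(u)\|$, for $u$ in a bounded set.

For a coefficient $F$, let $r_F$ be $\delta F$ minus the derivative of $F$ along $u$ applied to the increment of its arguments. Apply It\^o's formula to $p\cdot\delta X-A\,\delta Y$, with the adjoint processes of $u$. The local martingale parts are martingales by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. We obtain
\begin{equation}\label{master}
\begin{aligned}
J(w)-J(u)={}&\langle G(u),w-u\rangle+E\int_0^T\big(r_f+Ar_g+p\cdot r_b+\langle q,r_\sigma\rangle_t\big)\dd t\\
&+E[r_\varphi+A(T)r_h]+r_\psi .
\end{aligned}
\end{equation}
Replace $w$ by $u+s(w-u)$ and let $s\downarrow0$. Each $r_F$ is a difference of derivatives of $F$ applied to an increment that is $O(s)$ in $L^2$. That difference tends to zero boundedly in measure for $b,\sigma,g,h$, and in $L^2$ for $f,\varphi,\psi$. By Cauchy--Schwarz and dominated convergence, the remainders in \eqref{master} are $o(s)$. So the directional derivative of $J$ is $\langle G(u),w-u\rangle$.

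If $u_k\to u$, the derivatives of the coefficients converge in the same senses, by \eqref{est}. The differences of the adjoint processes solve linear equations with bounded coefficients. Their data are the differences of $f_x,\varphi_x,\psi'$, and differences of bounded derivatives multiplied by the fixed adjoint processes of $u$. These tend to zero in $L^2$. Hence $A$, then $(p,q)$, and then $H_v$ converge in $L^2$. So $G$ is continuous, and integrating the directional derivative gives \eqref{mv}.
\end{proof}

\begin{proof}[Proof that \eqref{C} and \eqref{sm} are equivalent]
Put $\beta=(u-w)^+$. By \eqref{mv}, the right side of \eqref{sm} minus the left side equals
\[
\int_0^1\langle G(w+s\beta)-G((u\wedge w)+s\beta),\beta\rangle\dd s .
\]
The two arguments of $G$ are ordered and agree on $\{\beta>0\}$. So \eqref{C} implies \eqref{sm}.

Conversely, let $u\le w$, and let $\beta$ vanish outside $\{u=w\}$, with $u+\beta\in\cA$. If $\beta\ge0$, apply \eqref{sm} to $u+s\beta$ and $w$. If $\beta\le0$, apply it to $u$ and $w+s\beta$. In both cases, letting $s\downarrow0$ gives $\langle G(w)-G(u),|\beta|\rangle\ge0$. Since $\mathbb A$ is not a point, \eqref{C} follows.
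\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
Fix $w\in\cA$ and $L>0$. The controls $w^\lambda=u^{-\lambda}\vee(w\wedge u^\lambda)$, $0\le\lambda\le L$, form a path that starts at $\hu$. We have $w^\lambda\in[u^{-\lambda},u^\lambda]$ and
\[
\dot w^\lambda=\dot u^\lambda1_{\{u^\lambda<w\}}-\dot u^{-\lambda}1_{\{u^{-\lambda}>w\}} .
\]
On the first set $w^\lambda=u^\lambda$, and on the second $w^\lambda=u^{-\lambda}$. Let $\tau(t,\omega)\in[-L,L]$ be the parameter of least absolute value with $u^\tau=w^L$. By \eqref{chain} for $J^\sharp$ and hypothesis (2),
\begin{equation}\label{cal}
J^\sharp(w^L)-J^\sharp(\hu)=\int_0^L\langle G^\sharp(w^\lambda),\dot w^\lambda\rangle\dd\lambda
\le E\int_0^T\!\!\int_0^{\tau}\Gamma^s\dot u^s\dd s\dd t .
\end{equation}
Since $w^L-\hu=\int_0^\tau\dot u^s\dd s$, hypothesis (1) gives
\[
J^\flat(w^L)-J^\flat(\hu)\le E\int_0^T\!\!\int_0^\tau G^\flat(\hu)\,\dot u^s\dd s\dd t .
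\]
Adding and using (3), we get $J(w^L)\le J(\hu)$. As $L\to\infty$, $w^L\to w$ in $\LL$ by dominated convergence. Hence $J(w)\le J(\hu)$.
\end{proof}

For the next proofs, fix $\hu,w\in\cA$. By Lemma \ref{grad}, $J$ is bounded and Lipschitz on $[\hu,w]$. Put $\bar J=\sup_{[\hu,w]}J$, and write $\|\cdot\|_L$ for the norm of $L^2([0,L];\LL)$. Define the action
\[
\cS(\bu)=\int_0^L\Big(\tfrac12\|\dot u^\lambda\|^2+\bar J-J(u^\lambda)\Big)\dd\lambda,\qquad\bu\in\cX_L,
\]
and set $\cS=+\infty$ outside $\cX_L$. Then $\cS\ge0$, and $\cS$ is lower semicontinuous for $\|\cdot\|_L$. Indeed, a convergent sequence with bounded action converges weakly in $H^1$, which preserves the end points, and the integrals of $J$ converge.

\begin{lem}[Pointwise conservation law]\label{cons}
Let $\varepsilon\ge0$, and let $\bu\in\cX_L$ satisfy $\cS(\bu)\le\cS(\bv)+\varepsilon\|\bv-\bu\|_L$ for all $\bv\in\cX_L$. Then there are $\phi\in L^2([0,L];\LL)$ with $\|\phi\|_L\le\varepsilon$ and an integrable process $c$ such that
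\begin{equation}\label{law}
\tfrac12(\dot u^\lambda)^2+\cK^\lambda+\int_0^\lambda\phi^s\dot u^s\dd s=c\qquad\text{for almost every }(\lambda,t,\omega).
\end{equation}
In particular, a minimizer of $\cS$ is an extremal.
\end{lem}

\begin{proof}
Consider the vector space of finite sums $\chi(\lambda,t,\omega)=\sum_j\chi_j(\lambda)1_{D_j}(t,\omega)$, where $\chi_j\in C^1_c(0,L)$ and the $D_j$ are disjoint $\cE$-predictable sets. For small $|\eta|$, the map $\tau_\eta(\lambda)=\lambda+\eta\chi(\lambda,t,\omega)$ is a diffeomorphism of $[0,L]$. Put
\[
u_\eta^\lambda(t,\omega)=u^{\tau_\eta(\lambda)}(t,\omega).
\]
This family is $\cE$-predictable, stays in $[\hu,w]$ and has the same end points. So $\bu_\eta\in\cX_L$. As $\eta\to0$,
\[
\frac{u^\lambda_\eta-u^\lambda}{\eta}=\chi\int_0^1\dot u^{\lambda+s\eta\chi}\dd s\longrightarrow\chi\dot u^\lambda\qquad\text{in }\|\cdot\|_L .
\]
For almost every $(t,\omega)$, a change of variable gives
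\[
\int_0^L(\dot u_\eta^\lambda)^2\dd\lambda=\int_0^L(\dot u^s)^2\big(1+\eta\dot\chi(\tau_\eta^{-1}(s))\big)\dd s .
\]
By these two facts and Lemma \ref{grad}, $\cS(\bu_\eta)$ is differentiable at $\eta=0$, with derivative
\begin{equation}\label{inner}
\Lambda(\chi)=E\int_0^T\!\!\int_0^L\Big(\tfrac12(\dot u^\lambda)^2\dot\chi-G(u^\lambda)\dot u^\lambda\chi\Big)\dd\lambda\dd t .
\end{equation}
The hypothesis, used for both signs of $\eta$, gives $|\Lambda(\chi)|\le\varepsilon\|\chi\dot\bu\|_L$. By the Hahn--Banach and Riesz theorems, $\Lambda(\chi)=\int_0^L\langle\phi^\lambda,\chi\dot u^\lambda\rangle\dd\lambda$ for some $\phi$ with $\|\phi\|_L\le\varepsilon$.

Take $\chi=\chi_11_{D_1}$, with $D_1$ arbitrary and $\chi_1$ in a countable dense family. It follows that, for almost every $(t,\omega)$,
\[
\partial_\lambda\big(\tfrac12(\dot u^\lambda)^2\big)=-\big(G(u^\lambda)+\phi^\lambda\big)\dot u^\lambda
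\]
in the sense of distributions on $(0,L)$. This is \eqref{law}. Averaging it over $\lambda$ shows that $c$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
The first inequality in \eqref{sand} follows from \eqref{chain}. For the second, let $L\ge2$, and choose $u^*\in[\hu,w]$ with $\bar J-J(u^*)\le1/L$. Move along a segment from $\hu$ to $u^*$ on $[0,1]$, stay there until $L-1$, and then move along a segment to $w$. This path shows that
\[
\inf\cS\le C_0:=\|w-\hu\|^2+2\Big(\bar J-\inf_{[\hu,w]}J\Big)+1,
\]
and $C_0$ does not depend on $L$.

Let $0<\varepsilon\le1$. Ekeland's principle \cite{Eke} applies to any proper lower semicontinuous function that is bounded below on a complete metric space. It gives $\bu\in\cX_L$ with $\cS(\bu)\le\inf\cS+\varepsilon$ and $\cS(\bu)\le\cS(\bv)+\varepsilon\|\bv-\bu\|_L$ for all $\bv$. In particular $\|\dot\bu\|_L^2\le2(C_0+1)$. By \eqref{law} and the continuity of $\cK$ in $\lambda$,
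\[
\cW(\bu)\le E\int_0^Tc\dd t+\varepsilon\|\dot\bu\|_L .
\]
Integrate \eqref{law} over $(t,\omega)$, use \eqref{chain}, and average over $\lambda$. This gives
\[
E\int_0^Tc\dd t\le\frac{\|\dot\bu\|_L^2}{2L}+\bar J-J(\hu)+\varepsilon\|\dot\bu\|_L .
\]
Therefore
\[
\mathsf d(w)\le\Delta(w)+\frac{C_0+1}{L}+2\varepsilon\sqrt{2(C_0+1)} .
\]
Letting $L\to\infty$ and $\varepsilon\to0$ proves \eqref{sand}. Taking suprema over $w$ gives the stated identity. Finally, (2) says that $\mathsf d\equiv0$ for both players, since one may take $\epsilon(t)=\max_\lambda\cK^\lambda(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Reversing the sign of the control preserves \eqref{C} and \eqref{ext}, so we may assume $w\ge\hu$.

\emph{Step 1: a least minimizer of the action.} The set $\cX_L$ is a lattice. The kinetic terms of $\bu\wedge\bv$ and $\bu\vee\bv$ have the same sum as those of $\bu$ and $\bv$. So \eqref{sm} gives
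\begin{equation}\label{sub}
\cS(\bu\wedge\bv)+\cS(\bu\vee\bv)\le\cS(\bu)+\cS(\bv).
\end{equation}
Choose $\bv_k$ with $\cS(\bv_k)\le\inf\cS+2^{-k}$. By \eqref{sub} and induction,
\[
\cS(\bv_k\wedge\dots\wedge\bv_l)\le\inf\cS+2^{1-k}\qquad\text{for all }l\ge k .
\]
Monotone sequences with values in $[\hu,w]$ converge in $\|\cdot\|_L$. Let $l\to\infty$ and then $k\to\infty$. By lower semicontinuity, $\liminf_k\bv_k$ is a minimizer. The set of minimizers is closed under $\wedge$ and under decreasing limits, so it contains its essential infimum $\bu$. By Lemma \ref{cons}, $\bu$ is an extremal.

\emph{Step 2: monotonicity.} Fix $0<s<L$. On $[0,L-s]$, compare $\bu$ with its translate $v^\lambda=u^{\lambda+s}$. Each of them minimizes the action on this interval among the paths in $[\hu,w]$ with its own end points. We have $u^0=\hu\le v^0$ and $u^{L-s}\le w=v^{L-s}$. So $\bu\wedge\bv$ has the end points of $\bu$, and $\bu\vee\bv$ has those of $\bv$. By \eqref{sub} on this interval, $\bu\wedge\bv$ is also minimizing. Continued by $\bu$ on $[L-s,L]$, it minimizes $\cS$. Since $\bu$ is the least minimizer, $u^\lambda\le u^{\lambda+s}$. This proves (1).

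\emph{Step 3: the lower bound.} Let $\bu\in\cX_L$ be any monotone path, and put $u^\lambda=\hu$ for $\lambda<0$. By \eqref{C}, hypothesis (2) of Theorem \ref{suff} holds for $\lambda\le L$, with $J^\sharp=J$ and $\Gamma^\lambda=G(u^\lambda)$. The derivation of \eqref{cal} then gives $J(w')-J(\hu)\le\cW(\bu)$ for every $w'\in[\hu,w]$. Thus $\Delta(w)\le\cW(\bu)$. If $\bu$ is an extremal, then $\cK^\lambda\le c$, and so
\begin{equation}\label{low}
\Delta(w)\le\cW(\bu)\le\tfrac12\|\dot u^0\|^2 .
\end{equation}

\emph{Step 4: the upper bound.} Let $\bu$ be any monotone extremal in $\cX_L$, and put $I=\|\dot\bu\|_L^2$. Integrating \eqref{ext} and using \eqref{chain} gives
\[
\tfrac12\|\dot u^0\|^2=\frac1L\int_0^L\big(J(u^\lambda)-J(\hu)\big)\dd\lambda+\frac I{2L}.
\]
Put $a=w-\hu$, $V=\max_\lambda\dot u^\lambda$ and $\gamma=\sup_{[\hu,w]}\|G\|$. Since $\dot u\ge0$ and $\int_0^L\dot u^\lambda\dd\lambda=a$, we have $I\le\langle a,V\rangle$ and $\min_\lambda\dot u^\lambda\le a/L$. By \eqref{ext},
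\[
V^2\le\frac{a^2}{L^2}+2\int_0^L|G(u^\lambda)|\,\dot u^\lambda\dd\lambda .
\]
Hence
\[
I^2\le\|a\|^2\|V\|^2\le\frac{\|a\|^4}{L^2}+2\gamma\|a\|^2\sqrt{LI}.
\]
So either $I\le\sqrt2\,\|a\|^2/L$ or $I\le(4\gamma\|a\|^2)^{2/3}L^{1/3}$. In both cases $I/(2L)\le CL^{-2/3}$ for $L\ge1$. This proves (2).

\emph{Step 5: the iteration.} The functional $Q_F$ is strongly convex on the closed convex subset $\cX_L$ of $H^1$. So it has a unique minimizer $\mathcal TF$, and $\mathcal T$ is Lipschitz for $\|\cdot\|_L$. If $F\le F'$, then
\[
Q_F(\bu\wedge\bv)+Q_{F'}(\bu\vee\bv)-Q_F(\bu)-Q_{F'}(\bv)=\int_0^L\langle F-F',(\bu-\bv)^+\rangle\dd\lambda\le0 .
\]
By uniqueness, $\mathcal TF\le\mathcal TF'$. If $F$ is nondecreasing in $\lambda$, apply the same inequality on $[0,L-s]$ to $\mathcal TF$ and its translate, as in Step 2. This shows that $\mathcal TF$ is nondecreasing in $\lambda$.

Since $\bu_1\ge\bu_0$, induction shows that $u_k^\lambda$ is nondecreasing in both $k$ and $\lambda$. Thus $\bu_k$ converges in $\|\cdot\|_L$ to a monotone limit $\bu$. By the continuity of $G$ and $\mathcal T$, we have $\bu=\mathcal TF$ with $F=G(\bu)+K\bu$. For the variations $\bu_\eta$ of Lemma \ref{cons}, the derivative of $Q_F(\bu_\eta)$ at $\eta=0$ equals \eqref{inner}, and it vanishes. The end of the proof of that lemma, with $\phi=0$, shows that $\bu$ is an extremal.
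\end{proof}

\begin{proof}[Proof of Corollary \ref{escape}]
Theorem \ref{two} gives $\mathsf e_\pm=\Delta(a_\pm)$, and the lower bound follows. For the upper bound, \eqref{sm} gives
\[
J(w)-J(\hu)\le\big(J(w\vee\hu)-J(\hu)\big)+\big(J(w\wedge\hu)-J(\hu)\big)\le\mathsf e_++\mathsf e_- .
\]

For the second part it is enough to treat the sign $+$. Suppose that the family exists. Choose $\lambda_k\to-\infty$ with $\|\dot u^{\lambda_k}\|\to0$. For $w\ge\hu$, inequality \eqref{low} on $[\lambda_k,0]$ gives
\[
J(w\vee u^{\lambda_k})\le J(u^{\lambda_k})+\tfrac12\|\dot u^{\lambda_k}\|^2 .
\]
In the limit $J(w)\le J(\hu)$, so $\mathsf e_+=0$.

Conversely, let $\hu$ be the unique best response, so that $\bar J=J(\hu)$. Minimize the action on $(-\infty,0]$ over the locally $H^1$ families in $[\hu,a_+]$ with $u^0=a_+$. The infimum is finite, because a family may rest at $\hu$. The integrand is nonnegative, so the action is lower semicontinuous for local $L^2$ convergence. Step 1 above gives a least minimizer. Step 2, applied on $(-\infty,-s]$, shows that it is nondecreasing. By Lemma \ref{cons} it is an extremal on every compact interval. Since its action is finite, $\int_{-\infty}^0\|\dot u^\lambda\|^2\dd\lambda<\infty$, and its limit at $-\infty$ has payoff $\bar J$. By uniqueness this limit is $\hu$.
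\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Since \eqref{sm} fails, there are $u,u'\in\cA$ such that, with $\hu=u\wedge u'$ and $w=u\vee u'$,
\[
\delta:=J(u)+J(u')-J(\hu)-J(w)>0 .
\]
Let $\bu$ follow the segment from $\hu$ to $u$ on $[0,1]$, and the segment from $u$ to $w$ on $[1,2]$. At each $(t,\omega)$ the control moves on at most one of the two segments. Choose a bounded $\cE$-predictable field $\Gamma^\lambda(t)$, continuous in $\lambda$, with
\[
E\int_0^T\!\!\int_0^2|G(u^\lambda)-\Gamma^\lambda|\,\dot u^\lambda\dd\lambda\dd t<\frac\delta3 .
\]
Define $\ell_v(t,u^\lambda(t))=-\Gamma^\lambda(t)$ along the segment on which the control moves, and extend $\ell_v$ continuously by constants. Put $\ell_v=0$ if the control does not move, and normalize by $\ell(t,0)=0$.

The new payoff $\widetilde J$ has gradient $G+\ell_v$. So its excess along $\bu$ is less than $\delta/3$, and $|\widetilde J(w)-\widetilde J(u)|<\delta/3$. Adding $\ell$ does not change $\delta$. Hence
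\[
\Delta(w)\ge\widetilde J(u')-\widetilde J(\hu)=\delta+\widetilde J(w)-\widetilde J(u)>\frac{2\delta}3>\cW(\bu).\qedhere
\]
\end{proof}

\end{document}
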